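\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Exact Parametrization of Nonconvex Limits under a Constraint Qualification, with Application to Sampled Torque Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parametrization enforces joint limits by expressing the motion through free exogenous variables.
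This paper shows that the technique can be exact for nonconvex limits.
We consider finitely many differentiable inequalities on consecutive samples of a signal.
We assume that they can be deformed, through bounded feasible sets, into a convex bound on single samples while a fixed-endpoint Mangasarian--Fromovitz condition holds.
The feasible signals, together with finitely many free auxiliary channels, are then in one-to-one correspondence with unconstrained signals.
The correspondence and its inverse are time invariant and analytic, and each reads a finite window of samples.
We verify the hypothesis for the nonlinear dynamics of a manipulator with position, velocity and torque limits, a braking envelope near the position limits, and two constant torque values per sampling step.
The verification needs a short step and an explicit condition on the model, which any arm that can hold its weight with some reserve satisfies at sufficiently low speed limits.
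The constrained robot then becomes an unconstrained chain of delays, and no admissible motion is lost.
A pendulum shows that the condition cannot simply be dropped.
The results are existence theorems for an exactly known model.
\end{abstract}

\section{Introduction}

A fully actuated manipulator without limits is a linear system in suitable coordinates.
Position, velocity and torque limits break this equivalence.
The torque limits are the hardest of the three, because the inverse dynamics turns them into nonconvex constraints on the motion.
This paper gives conditions under which the equivalence can be restored for a sampled robot with all three limits.

One family of methods corrects the command so that the state stays viable.
Explicit bounds exist for a joint with constant acceleration limits \cite{delprete}, and the viable set of a torque-limited arm can be approximated numerically \cite{vboc}.
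Barrier functions serve a similar purpose \cite{tee}, also under sampling \cite{lawan}.
In these methods the system seen by the outer controller remains nonlinear.

A second family maps a free action onto the actions that are admissible at the current state \cite{tabas,kiemel}.
This removes the constraints from the input, but it does not linearize the dynamics.

Flatness expresses the trajectories of a system through a free signal \cite{fliess}.
In discrete time, the signal and the trajectory are recovered from each other through finitely many forward and backward shifts, which yields a linearizing feedback \cite{diwold,schrotshamer}.
That theory is local.
Limits reappear as inequalities on the flat output and are commonly replaced by convex inner approximations \cite{faiz}.

Parametrization of the limits aims at eliminating those inequalities \cite{graichen}.
For position limits alone, a hyperbolic tangent does so exactly \cite{charbonneau}.
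Pasandi and Pucci \cite{source} added a second hyperbolic tangent for the velocity, with the aim of making unconstrained design tools applicable.
Their transformed dynamics is still nonlinear, their convergence guarantee is local, and the torque is unbounded.
They also report velocity violations under sampling, and they leave the discrete implementation open.

This paper makes three contributions.
First, it proves that a deformation of possibly nonconvex constraints through bounded feasible sets, along which a constraint qualification holds, is realized by an invertible analytic map with a finite window, once free auxiliary channels are added (Theorem~\ref{thm:general}).
Second, it applies this result to the exact sampled dynamics of a torque-limited manipulator, with a braking envelope, a short step and an explicit condition on the model (Theorem~\ref{thm:robot}).
Third, it shows that no parametrization by finitely many derivatives can enforce a velocity limit in continuous time, and that torque limits can obstruct the sampled parametrization when the condition fails.

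The closest mathematical result is due to Guddat, Jongen and R\"uckmann \cite{gjr}.
They show that a compact feasible set in finite dimensions keeps its topological type under small perturbations if the Mangasarian--Fromovitz condition \cite{mf} holds.
The natural extension to signals is to follow an inward vector field, but such a flow in general makes each sample depend on arbitrarily distant ones.
The main work here is to replace the flow by finitely many operations with finite windows.
Relating two spaces of sequences through a third one, with hidden symbols, is an idea from symbolic dynamics \cite{williams}.
Using several input values per step to retain linearizability is also classical \cite{grizzle}.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:problem} states the problem.
Section~\ref{sec:architecture} gives the theorems and the controller.
Section~\ref{sec:cases} examines the hypotheses on examples, and Section~\ref{sec:conclusion} concludes.
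The theorems are proved in the Appendix.

\section{NOTATION}\label{sec:notation}

\begin{itemize}
\item $|\cdot|$ is the maximum norm, $\overline{A}$ is the closure of $A$, and $D$ denotes the derivative.
Inequalities between vectors or sequences hold entry by entry.
\item $\mathrm{Sat}(p,l,u)=\min\{\max\{p,l\},u\}$ for $l\le u$.
\item $\cF^p=(\R^p)^{\Z}$ is the set of all sequences with $p$ channels, bounded or not.
A \emph{system} is a shift-invariant subset of some $\cF^p$.
\item For a given radius $r$, the \emph{window} of a sequence $s$ at $k$ is $s[k]=(s_{k-r},\dots,s_{k+r})$.
\item A map $\Theta$ on a system $\cS$ is a \emph{sliding map} if $(\Theta s)_k=\phi(s[k])$ for some $r$ and one function $\phi$.
This function must be real analytic on an open set that contains all windows of elements of $\cS$.
Compositions of sliding maps are sliding maps.
\item $\cS\cong\cS'$ means that there is a bijection $\cS\to\cS'$ which is a sliding map and has a sliding inverse.
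\end{itemize}

\section{PROBLEM STATEMENT}\label{sec:problem}

Consider a manipulator with $n$ joints and inverse dynamics
\begin{equation}\label{eq:robot}
\tau=\Gamma(q,\dot q,\ddot q):=M(q)\ddot q+C(q,\dot q)\dot q+G(q).
\end{equation}
Its limits are the bounded open boxes
\begin{equation*}
\begin{aligned}
\cQ&=\{q:\ |q_i-q^c_i|<\delta_i,\ i=1,\dots,n\},\\
\cV&=\{v:\ v^-<v<v^+\},\qquad \cU=\{\tau:\ \tau^-<\tau<\tau^+\}.
\end{aligned}
\end{equation*}

\begin{assumption}\label{as:model}
$M$, $C$ and $G$ are smooth everywhere, $M$ is positive definite, and $C(q,v)v$ is quadratic in $v$.
The three boxes are nonempty, and $v^-<0<v^+$.
\end{assumption}

Let $V_i=\max\{-v_i^-,v_i^+\}$ and choose braking decelerations $a_i>0$.
For $0<\theta\le1$, let $X_\theta$ be the set of states $x=(q,v)$ such that, for every joint,
\begin{equation}\label{eq:X}
|q_i-q_i^c|+\frac{v_i^2}{2a_i}<\theta\delta_i,\qquad
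\theta v_i^-<v_i<\theta v_i^+ .
\end{equation}
The quadratic term is the usual braking envelope \cite{delprete}, imposed in both directions of time.
For $\theta=1$, it matters only within $V_i^2/(2a_i)$ of a position limit.
It does not restrict the acceleration to $a_i$, and the whole torque box remains available.

The state is sampled with step $h$, and the torque is constant on each half of a step.
Let $f_h(x,\tau)$ be the state that \eqref{eq:robot} reaches from $x$ in one step under $\tau=(\tau^1,\tau^2)$.
The \emph{admissible motions} form the system
\begin{equation}\label{eq:motions}
\begin{aligned}
\cM_\theta=\{x\in\cF^{2n}:\ &x_k\in X_\theta\text{ and}\\
&x_{k+1}\in f_h(x_k,\cU^2)\text{ for all }k\}.
\end{aligned}
\end{equation}
No approximation of the dynamics is made in \eqref{eq:motions}.

\begin{definition}
A system $\cB\subset\cF^p$ has an \emph{exact parametrization} if $\cB\times\cF^d\cong\cF^{p+d}$ for some finite $d$.
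\end{definition}

Thus every exogenous signal gives an element of $\cB$, every element of $\cB$ is obtained, and the redundancy consists of exactly $d$ free channels.
This is a global form of flatness in the sense of \cite{diwold}, for the constrained system with $d$ auxiliary inputs that do not act on it.

Our goal is an exact parametrization of $\cM_\theta$.
We obtain it under the following finite-dimensional condition.

\begin{assumption}\label{as:reserve}
Let $\xi=(q,v,\alpha)$ and $\hat\xi=(\hat q,\hat v,\hat\alpha)$ be any points of $\overline{\cQ}\times\overline{\cV}\times\R^n$ with $\Gamma(\xi)\in\overline{\cU}$ and, for all $i$,
\begin{equation*}
|\hat q_i-q_i|\le 3V_i^2/a_i,\qquad |\hat\alpha_i|\le 5a_i/4 .
\end{equation*}
Then
\begin{equation}\label{eq:reserve}
\Gamma(\xi)+D\Gamma(\xi)(\hat\xi-\xi)\in\cU .
\end{equation}
\end{assumption}

In words, the linearized model must predict an admissible torque for every gentle motion within a few braking distances.

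\section{CONTROLLER ARCHITECTURE}\label{sec:architecture}

We begin with a statement about arbitrary signals $x\in\cF^p$.
Take finitely many real functions $c_i$ on $[0,1]\times(\R^p)^{m_i+1}$, and write
\begin{equation*}
\begin{aligned}
c_{ik}(\theta,x)&=c_i(\theta,x_k,\dots,x_{k+m_i}),\\
\cB_\theta&=\{x:\ c_{ik}(\theta,x)<0\text{ for all }i,k\}.
\end{aligned}
\end{equation*}
Let $\cB_\theta^{\le}$ be defined by the corresponding non-strict inequalities.
Derivatives of $c_{ik}$ are taken with respect to $x$.
No convexity is assumed.

\begin{theorem}\label{thm:general}
Suppose that
\begin{enumerate}[label=T1.\arabic*), leftmargin=32pt]
\item the functions $c_i$ and $Dc_i$ are continuous in all their arguments,
\item the entries of the sequences in $\cB_\theta^{\le}$ are bounded by one constant, independent of $\theta$,
\item there is $N\ge1$ with the following property. For every $\theta$ and every $x\in\cB^{\le}_\theta$, some sequence $g$ that vanishes outside $\{0,\dots,N-1\}$ satisfies
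\begin{equation*}
Dc_{ik}(\theta,x)\,g<0
\end{equation*}
whenever $c_{ik}(\theta,x)=0$ and $-m_i\le k\le N-1$.
\end{enumerate}
Then $\cB_1\times\cF^d\cong\cB_0\times\cF^d$ for some $d$.
If moreover $\cB_0=X^{\Z}$ for a nonempty open convex set $X$, then $\cB_1$ has an exact parametrization.
\end{theorem}

\begin{remark}
T1.3 is the Mangasarian--Fromovitz condition for the problem in which $N$ consecutive samples are free and all others are fixed.
For convex $c_i$, it holds as soon as those samples can be changed so that every constraint involving them becomes strict.
Some steering property is necessary.
Indeed, if an exact parametrization has radius $r$, then splicing two exogenous signals joins any feasible past to any feasible future through $2r$ intermediate samples.
\end{remark}

Theorem~\ref{thm:general} can be used for any discrete-time system whose limits are written as inequalities on a global flat output.
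For the manipulator, the two torque values in a short step are a smooth function
\begin{equation*}
\tau_k=\mathcal{T}(x_k,x_{k+1})
\end{equation*}
of consecutive states (Lemma~\ref{lem:sampled}).
The torque limits are therefore inequalities on $(x_k,x_{k+1})$.
We deform the constraints by shrinking $X_\theta$ towards the rest state $(q^c,0)$, where the torque limits become inactive.

\begin{theorem}\label{thm:robot}
Under Assumptions~\ref{as:model} and~\ref{as:reserve}, there are $h^*,\kappa>0$ such that, for all $0<h<h^*$ and $0<\theta\le1$,
\begin{enumerate}[label=T2.\arabic*), leftmargin=32pt]
\item $\cM_\theta$ has an exact parametrization,
\item every state of $X_\theta$ lies on a motion in $\cM_\theta$,
\item if $\theta\le1-\kappa h$, every motion in $\cM_\theta$ satisfies the position, velocity and torque limits at all times, including between samples.
\end{enumerate}
\end{theorem}

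The controller follows directly.
Let $\Theta:\cF^{2n+d}\to\cM_\theta\times\cF^d$ be the parametrization, and let $r$ be a radius for both $\Theta$ and $\Theta^{-1}$.
Take the window $Z_k=\zeta[k]$ of the exogenous signal $\zeta$ as the exogenous state.
The first $2n$ channels of $\Theta$ then read $x_k=\Psi(Z_k)$, where $\Psi$ is analytic on the whole space.
The control policy is
\begin{equation}\label{eq:policy}
Z_{k+1}=AZ_k+B\nu_k,\qquad
\tau_k=\mathcal{T}\big(x_k,\Psi(Z_{k+1})\big).
\end{equation}
Here $(A,B)$ is the chain of delays that discards the oldest entry of $Z_k$ and appends the free input $\nu_k$.

\begin{corollary}\label{cor:control}
In the setting of Theorem~\ref{thm:robot}, every $x_0\in X_\theta$ equals $\Psi(Z_0)$ for some $Z_0$.
From such an initial condition, every input $\nu$ in \eqref{eq:policy} gives $x_k=\Psi(Z_k)\in X_\theta$ and $\tau_k\in\cU^2$ for all $k\ge0$.
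The future of every motion in $\cM_\theta$ arises in this way.

Given a reference $x^d\in\cM_\theta$, set $\zeta^d=\Theta^{-1}(x^d,0)$ and
\begin{equation*}
\nu_k=\zeta^d_{k+r+1}+K\big(Z_k-\zeta^d[k]\big),
\end{equation*}
which uses $2r+1$ samples of preview.
For $K=0$, one has $x_k=x^d_k$ for all $k\ge2r+1$.
For any $K$ such that $A+BK$ is Schur, $x_k-x_k^d$ tends to zero exponentially, provided that the states and torques of the reference stay in compact subsets of $X_\theta$ and $\cU^2$.
\end{corollary}

\begin{IEEEproof}
The first claims follow from T2.1 and T2.2, since $Z_0$ and $\nu$ extend to an element of $\cF^{2n+d}$.
The error $Z_k-\zeta^d[k]$ evolves with the matrix $A+BK$, and $A^{2r+1}=0$.
Under the last hypothesis, the shifts of $x^d$ lie in a subset of $\cM_\theta$ that is compact in the product topology.
Hence $\zeta^d$ is bounded, and so is $Z_k$.
The claim follows because $\Psi$ is Lipschitz on bounded sets.
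\end{IEEEproof}

\begin{remark}
If a disturbance moves the robot to another state of $X_\theta$, the exogenous state can be initialized again, and Corollary~\ref{cor:control} applies from that sample on.
No robustness to persistent disturbances is claimed.
\end{remark}

\section{CASE STUDIES}\label{sec:cases}

\subsection{General manipulator}

Write $b(q,v)=C(q,v)v$.
The left side of \eqref{eq:reserve} equals
\begin{equation*}
G+M\hat\alpha+b+\partial_vb\,(\hat v-v)+\partial_q\Gamma(\xi)(\hat q-q).
\end{equation*}
This expression gives two situations in which Assumption~\ref{as:reserve} holds.

\subsubsection{Low speed limits}
Suppose that $G(\overline{\cQ})\subset\cU$, so that the arm can hold its weight with some reserve.
Let $V=\max_iV_i\le1$ and $a_i=V$.
The acceleration $\alpha$ is bounded because $\Gamma(\xi)\in\overline{\cU}$.
The expression is therefore $G(q)+O(V)$, and it lies in $\cU$ for small $V$.

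\subsubsection{Strong motors}
Fix any position and speed limits, let $0\in\cU$, and replace $\cU$ by $\lambda\cU$.
With $a_i=\sqrt\lambda$, one has $\alpha=O(\lambda)$ and $\hat q-q=O(\lambda^{-1/2})$.
The expression is $O(\sqrt\lambda)$, and it lies in $\lambda\cU$ for large $\lambda$.

In both situations, the torque limits remain effective constraints for small $h$.

\subsection{Inverted pendulum}

Consider
\begin{equation}\label{eq:pendulum}
\ddot q=\gamma\sin q+\tau,\quad |q|<\pi,\quad|\dot q|<V,\quad|\tau|<\bar\tau ,
\end{equation}
with $\gamma>0$.
Assumption~\ref{as:reserve} holds if
\begin{equation*}
5a/4+\gamma\sqrt{1+9V^4/a^2}<\bar\tau .
\end{equation*}
An example is $V=2$~rad/s with $\bar\tau=60$, $\gamma=30$ and $a=12$~rad/s$^2$.
The envelope then acts only within $1/6$~rad of the position limits.
A heavier pendulum behaves differently, even though it can still be held in every position.

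\begin{proposition}\label{prop:pendulum}
For any $a,V,\bar\tau>0$, there is $\gamma\in(0,\bar\tau)$ such that, for all small $h$, the system $\cM_1$ of \eqref{eq:pendulum} has no exact parametrization.
This remains true if sliding maps are only required to be continuous.
\end{proposition}

\begin{IEEEproof}
Rescale time so that $\bar\tau=1$.
A parametrization maps the $P$-periodic exogenous signals, which form a vector space, continuously onto the $P$-periodic motions.
It suffices to show that the latter set is disconnected for some $P$.

Take a smooth periodic curve $q^*$ with range $[-3\pi/4,3\pi/4]$ and with $\ddot q^*=0$ wherever $|q^*|\le2\pi/3$.
Slow it down until its state lies in $X_1$ and $|\ddot q^*|<1-\sin(2\pi/3)$.
Call its period $T^*$.
Its torque is strictly admissible for every $\gamma\in(0,1)$.
Fix $\gamma\in(0,1)$ such that $(1-\gamma)\cosh(2T^*)<\pi$.
For small $h$, slow the curve slightly more, so that its period is $Ph\le2T^*$ with $P$ an integer.
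By Lemma~\ref{lem:sampled}, its samples belong to $\cM_1$ when $h$ is small.

For a $P$-periodic element of $\cM_1$, let $q(t)$ be the corresponding solution of \eqref{eq:pendulum}, and set
\begin{equation*}
J=\min\{\max_tq(t),\,-\min_tq(t)\}.
\end{equation*}
This is a continuous function of the samples.
It vanishes for the upright rest motion, and it exceeds $\pi/2$ for the motion just constructed.

Suppose that $J=\pi/2$.
By symmetry, we may assume $\max q=\pi/2$ and $\min q\le-\pi/2$.
Measure time from a maximum and put $e=\pi/2-q\ge0$.
Then $e(0)=\dot e(0)=0$ and
\begin{equation*}
\ddot e\le1-\gamma\cos e\le1-\gamma+e .
\end{equation*}
For $0\le t\le2T^*$, it follows that
\begin{equation*}
e(t)=\int_0^t\sinh(t-s)\,(\ddot e-e)(s)\,ds\le(1-\gamma)\cosh t<\pi .
\end{equation*}
This contradicts $\min q\le-\pi/2$.
Hence $J$ omits the value $\pi/2$, and the set is disconnected.
\end{IEEEproof}

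\subsection{Continuous time}

The finite window cannot be replaced by finitely many derivatives.
The argument is the one behind the ruled manifold criterion \cite{rouchon}.

\begin{proposition}
Let $\Phi$ be continuously differentiable.
If $q=\Phi(\zeta,\dot\zeta,\dots,\zeta^{(r)})$ satisfies $\dot q\in\cV$ for every smooth vector signal $\zeta$, then $\Phi$ is constant.
\end{proposition}

\begin{IEEEproof}
At a given time, the derivatives of $\zeta$ can take arbitrary values.
The velocity is bounded and is affine in $\zeta^{(r+1)}$, with coefficient $\partial\Phi/\partial\zeta^{(r)}$.
This coefficient therefore vanishes, and induction on $r$ completes the proof.
\end{IEEEproof}

In particular, no change of coordinates turns the transformed dynamics of \cite{source} globally into an unconstrained chain of integrators.

\section{CONCLUSIONS}\label{sec:conclusion}

Nonconvex limits can be removed exactly, with finitely many auxiliary channels, whenever they can be deformed into a convex bound on single samples under T1.1--T1.3.
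This covers the position, velocity and torque limits of a rapidly sampled manipulator with a braking envelope, under Assumptions~\ref{as:model} and~\ref{as:reserve}.
Control design then reduces to design for a chain of delays.
Without Assumption~\ref{as:reserve}, the periodic motions can form a disconnected set, and then no exact parametrization exists.

The maps are not given in closed form, and the window and the number of auxiliary channels produced by the proof may be very large.
Efficient constructions and the treatment of model errors remain open.

\section*{APPENDIX}

\subsection{Two elementary equivalences}

Write $\cS\sim\cS'$ if $\cS\times\cF^d\cong\cS'\times\cF^{d'}$ for some $d,d'$ such that both sides have the same number of channels.
This is an equivalence relation.

We use Whitney's approximation theorem \cite{whitney} in the following form.
If $f$ and $\varepsilon>0$ are continuous functions on an open subset of a Euclidean space, then some real-analytic $\tilde f$ satisfies $|\tilde f-f|<\varepsilon$ on that set.

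The first lemma extends the hyperbolic tangent map of \cite{charbonneau,source} to limits that depend on neighboring samples.

\begin{lemma}\label{lem:interval}
Let $\cS$ be a system.
Let $U$ be an open set of pairs $(\omega,z)$, where $\omega$ is a window and $z\in\R^e$.
Suppose that every section $U_\omega$ is convex, and that it is nonempty when $\omega$ is a window of an element of $\cS$.
Then
\begin{equation*}
\{(s,z):\ s\in\cS,\ z_k\in U_{s[k]}\text{ for all }k\}\cong\cS\times\cF^e .
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Dropping components of $z$ preserves openness and convexity of sections.
The components can therefore be added one at a time, and we may take $e=1$.

Let $\Omega$ be the open set of all $\omega$ with $U_\omega\neq\emptyset$.
On $U$, let $\Delta$ be the minimum of $1$ and the distance to the complement of $U$.
A partition of unity gives a continuous function $\beta_0$ on $\Omega$ with $\beta_0(\omega)\in U_\omega$.
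Approximating it to within $\Delta(\omega,\beta_0(\omega))$ gives an analytic $\beta$ with the same property.
Whitney's theorem also gives an analytic $\psi>1/\Delta$ on $U$.
Set
\begin{equation*}
H(\omega,z)=\int_{\beta(\omega)}^z\psi(\omega,u)\,du .
\end{equation*}
This function is analytic on $U$, and $\partial_zH>1$.
It diverges at an infinite end of $U_\omega$.
It also diverges at a finite end $z^*$, because $\Delta(\omega,u)\le|u-z^*|$.
Thus $(\omega,z)\mapsto(\omega,H(\omega,z))$ is an analytic diffeomorphism of $U$ onto $\Omega\times\R$.
Applying it at every $k$ proves the lemma.
\end{IEEEproof}

In the second lemma, the new variables at different samples may constrain each other.

\begin{lemma}\label{lem:down}
Let $\cS\subset\cF^p$ be a system, and let $E$ be a relatively open subset of $\R^{p(2r+1)}\times[0,\infty)^{2r+1}$.
For $s\in\cS$, put
\begin{equation*}
\mathcal{E}(s)=\{\mu\in[0,\infty)^{\Z}:\ (s[k],\mu[k])\in E\text{ for all }k\}.
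\end{equation*}
Suppose that $0\in\mathcal{E}(s)$, and that $\mu\in\mathcal{E}(s)$ and $0\le\mu'\le\mu$ imply $\mu'\in\mathcal{E}(s)$.
Then
\begin{equation*}
\cS_1:=\{(s,\mu):\ s\in\cS,\ \mu\in\mathcal{E}(s),\ \mu>0\}\sim\cS .
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $E^*$ consist of the pairs $(\omega,z)$ with $z\ge0$ such that $(\omega,z')\in E$ whenever $0\le z'\le z$.
It is relatively open, because these $z'$ form a compact box.
It is also preserved when $z\ge0$ decreases.
By hypothesis, $\mu\in\mathcal{E}(s)$ if and only if $(s[k],\mu[k])\in E^*$ for all $k$.

Introduce a vector $z_k\in\R^{2r+1}$ at each sample, and define
\begin{equation*}
\begin{aligned}
\cS_2&=\{(s,z):\ s\in\cS,\ z_k>0,\ (s[k],z_k)\in E^*\ \forall k\},\\
\cS_3&=\{(s,z,\mu):\ (s,z)\in\cS_2,\ 0<\mu[k]<z_k\ \forall k\}.
\end{aligned}
\end{equation*}
Given $(s,z)$, each $\mu_j$ ranges independently over an open interval, from zero to the minimum of $2r+1$ positive entries of $z$.
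Lemma~\ref{lem:interval} gives $\cS_3\sim\cS_2$.

The system $\cS_3$ also arises from $\cS_1$ by choosing, independently for each $k$, a vector $z_k>\beta$ with $(s[k],z_k)\in E^*$, where $\beta=\mu[k]$.
The system $\cS_2$ arises from $\cS$ in the same way, with $\beta=0$.
In both cases $(s[k],\beta)\in E^*$.
Choose the components $z^1,\dots,z^{2r+1}$ of $z_k$ in turn, requiring at stage $l$ that $z^j>\beta^j$ for $j\le l$ and
\begin{equation*}
(s[k],z^1,\dots,z^l,\beta^{l+1},\dots,\beta^{2r+1})\in E^* .
\end{equation*}
These conditions are open.
They confine $z^l$ to an interval, which is nonempty by the previous stage and the openness of $E^*$.
The last stage implies all the earlier ones, so exactly the required vectors are obtained.
Lemma~\ref{lem:interval} now gives $\cS_3\sim\cS_1$ and $\cS_2\sim\cS$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:general}}

We show that $\cB_{\theta'}\sim\cB_\theta\cap\cB_{\theta'}$ whenever $|\theta-\theta'|$ is below a fixed positive number.
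To do so, we build one auxiliary system and describe it in two ways.
Its elements record a sequence of $\cB_{\theta'}$ together with local displacements that carry it into the intersection.

\emph{Step 1: uniform inward directions.}
Let $I_j=\{j,\dots,j+N-1\}$.
Let $\Lambda_j$ be the set of pairs $(i,k)$ with $j-m_i\le k\le j+N-1$.
These index the constraints that involve a sample in $I_j$, and $(i,k)\in\Lambda_k$ for every $i$.
Let $W_j$ be the finite set of samples on which these constraints depend.

We claim that there are $\sigma,\bar\rho>0$ with the following property.
For every $\theta'$, $y\in\cB^{\le}_{\theta'}$ and $j$, there is a sequence $g$ supported in $I_j$, with $|g|<1$, such that
\begin{equation}\label{eq:inward}
c_{ik}(\vartheta,z)\ge0\ \Longrightarrow\ Dc_{ik}(\vartheta,z)\,g<-\sigma
\end{equation}
for all $(i,k)\in\Lambda_j$, all $\vartheta\in[0,1]$ with $|\vartheta-\theta'|\le\bar\rho$, and all $z$ with $|z_l-y_l|\le\bar\rho$ for $l\in W_j$.

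By shift invariance, take $j=0$.
The pairs $(\theta',y)$ form a compact set in the product topology, by T1.1 and T1.2.
So do their restrictions to $W_0$.
At each such point, take the direction given by T1.3 and scale it so that $|g|<1$.
On a small ball around the point, the inactive constraints stay negative, and the derivatives of the active ones along $g$ stay below a negative constant.
Finitely many of the balls with half these radii cover the compact set.
Taking minima of the constants and of the half radii proves the claim.

Set $\bar\mu=\bar\rho/N$.
By uniform continuity, there is $\varepsilon\in(0,\bar\rho]$ such that $|\theta-\theta'|\le\varepsilon$ implies
\begin{equation}\label{eq:close}
c_{ik}(\theta,y)<\sigma\bar\mu\qquad\text{for all }y\in\cB_{\theta'}\text{ and all }i,k.
\end{equation}
Fix such $\theta$ and $\theta'$.

\emph{Step 2: the auxiliary system.}
Let $y$ be a sequence and let $\rho$ be a positive scalar sequence.
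Call $g$ \emph{valid at $j$ for $(y,\rho)$} if it is supported in $I_j$, satisfies $|g|<1$, and satisfies \eqref{eq:inward} for all $(i,k)\in\Lambda_j$, both $\vartheta\in\{\theta,\theta'\}$, and all $z$ in the box
\begin{equation}\label{eq:box}
|z_l-y_l|\le\rho_l,\qquad l\in W_j .
\end{equation}
For fixed $(y,\rho)$, the valid directions form a convex set.
Validity is also an open condition on the finitely many entries of $(y,\rho,g)$ involved.
Indeed, \eqref{eq:inward} holds on the box exactly when the maximum of $\min\{c_{ik},\,Dc_{ik}\,g+\sigma\}$ over the box is negative, and this maximum is continuous in $(y,\rho,g)$.

Let $\mathcal{A}$ be the system of all $(y,\mu,\rho,(g^j)_{j\in\Z})$ with $\mu>0$ such that, for all $i,j,k$,
\begin{enumerate}[label=(\alph*)]
\item $c_{ik}(\theta',y)<0$,
\item $c_{ik}(\theta,y)<\sigma\mu_k$ and $\mu_k<\bar\mu$,
\item $(\Sigma\mu)_k<\rho_k<\bar\rho$, where $(\Sigma\mu)_k=\sum_{j=k-N+1}^k\mu_j$,
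\item $g^j$ is valid at $j$ for $(y,\rho)$.
\end{enumerate}
The $Np$ entries of $g^j$ count as channels at sample $j$.

Starting from $y\in\cB_{\theta'}$, choose $\mu$, then $\rho$, and then the directions.
At each stage, the choices at different samples are independent, and the conditions are open with convex sections.
The sections are nonempty by \eqref{eq:close}, by $N\bar\mu=\bar\rho$, and by Step~1, respectively.
Lemma~\ref{lem:interval} gives
\begin{equation}\label{eq:first}
\mathcal{A}\sim\cB_{\theta'} .
\end{equation}

\emph{Step 3: monotonicity.}
Replace $(y,\rho)$ by
\begin{equation*}
w=y+\sum_j\mu_jg^j,\qquad \eta=\rho-\Sigma\mu .
\end{equation*}
The sums are finite at each sample, so this change of variables and its inverse are sliding maps.
The first inequality in (c) becomes $\eta>0$.

Fix $w$, $\eta>0$ and the directions.
For any sequence $\mu\ge0$, put
\begin{equation*}
y(\mu)=w-\sum_j\mu_jg^j,\qquad\rho(\mu)=\eta+\Sigma\mu .
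\end{equation*}
We claim that if (a)--(d) hold for $\mu$, then they hold for every $\mu'$ with $0\le\mu'\le\mu$.

This is clear for (c) and for the bound $\mu_k<\bar\mu$.
Since $|g^j|<1$,
\begin{equation*}
|y_l(\mu')-y_l(\mu)|\le\rho_l(\mu)-\rho_l(\mu').
\end{equation*}
Each box \eqref{eq:box} for $\mu'$ thus lies in the corresponding box for $\mu$, which gives (d).

It remains to treat the inequalities on $c_{ik}$.
Fix $(i,k)$, let $u=\mu-\mu'\ge0$, and define for $0\le t\le1$
\begin{equation*}
\varphi(t)=c_{ik}\big(\vartheta,y(\mu-tu)\big)-\iota\sigma(\mu_k-tu_k).
\end{equation*}
Here $(\vartheta,\iota)=(\theta',0)$ for (a), and $(\vartheta,\iota)=(\theta,1)$ for (b).
We know that $\varphi(0)<0$, and we need $\varphi(1)<0$.
Let $J$ be the finite set of $j$ with $(i,k)\in\Lambda_j$; it contains $k$.
If $u$ vanishes on $J$, then $\varphi$ is constant.

Otherwise, suppose that $\varphi$ has a first zero $t_0\in(0,1]$.
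Then $\varphi'(t_0)\ge0$.
The point $z=y(\mu-t_0u)$ satisfies $c_{ik}(\vartheta,z)\ge0$, and it lies in all the boxes for $\mu$.
Validity therefore gives
\begin{equation*}
\begin{aligned}
\varphi'(t_0)&=\sum_{j\in J}u_j\,Dc_{ik}(\vartheta,z)\,g^j+\iota\sigma u_k\\
&<-\sigma\sum_{j\in J}u_j+\sigma u_k\le0 .
\end{aligned}
\end{equation*}
This contradiction proves the claim.

\emph{Step 4: the second description.}
Let $\mathcal{A}_0$ be the system of all $(w,\eta,(g^j))$ that satisfy (a)--(d) with $\mu=0$.
Explicitly, $w\in\cB_\theta\cap\cB_{\theta'}$, $0<\eta<\bar\rho$, and each $g^j$ is valid at $j$ for $(w,\eta)$.
Step~1 and Lemma~\ref{lem:interval} give $\mathcal{A}_0\sim\cB_\theta\cap\cB_{\theta'}$.

By Step~3, an element of $\mathcal{A}$ is precisely an element of $\mathcal{A}_0$ together with a sequence $\mu>0$ that satisfies (a)--(d).
These are open conditions on finite windows.
They hold at $\mu=0$ and are preserved when $\mu$ decreases.
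Lemma~\ref{lem:down} gives $\mathcal{A}\sim\mathcal{A}_0$.
Together with \eqref{eq:first}, this yields $\cB_{\theta'}\sim\cB_\theta\cap\cB_{\theta'}$.

Exchanging $\theta$ and $\theta'$ gives $\cB_\theta\sim\cB_{\theta'}$.
Finitely many steps of length at most $\varepsilon$ then give $\cB_1\sim\cB_0$.
Finally, if $X$ is nonempty, open and convex, then $X^{\Z}\cong\cF^p$ by Lemma~\ref{lem:interval}.
\hfill$\blacksquare$

\subsection{The sampled dynamics}

For $x=(q,v)$ and $x'=(q',v')$, define the linear map $\alpha(x,x')=(\alpha^1,\alpha^2)$ by
\begin{equation}\label{eq:alpha}
\frac{v'-v}{h}=\frac{\alpha^1+\alpha^2}{2},\qquad
\frac{q'-q}{h}=v+h\,\frac{3\alpha^1+\alpha^2}{8}.
\end{equation}
For fixed $x$, it is a bijection between $x'$ and $\alpha$.
If $x$ and $x'$ are the states at times $0$ and $h$ of a curve with Lipschitz velocity, then
\begin{equation}\label{eq:kernels}
\begin{aligned}
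\alpha^1&=\int_0^1(3-4s)\,\ddot q(hs)\,ds,\\
\alpha^2&=\int_0^1(4s-1)\,\ddot q(hs)\,ds .
\end{aligned}
\end{equation}
Both kernels have $L^1$ norm $5/4$.
Their integrals over the two halves of $[0,1]$ are $(1,0)$ and $(0,1)$, respectively.
Put $T_0(x,\alpha)=(\Gamma(x,\alpha^1),\Gamma(x,\alpha^2))$.

\begin{lemma}\label{lem:sampled}
Under Assumption~\ref{as:model}, for small $h$ there is a smooth map $T_h$ on $\R^{2n}\times\R^{2n}$ with the following properties.
On each compact set, $T_h-T_0=O(h)$ in the $C^1$ norm.
For $x\in\overline{\cQ}\times\overline{\cV}$ and $\tau\in\overline{\cU}^2$,
\begin{equation*}
x'=f_h(x,\tau)\iff\tau=\mathcal{T}(x,x'):=T_h(x,\alpha(x,x')),
\end{equation*}
and in this case $T_0(x,\alpha(x,x'))=\tau+O(h)$ uniformly.
\end{lemma}

\begin{IEEEproof}
In the time variable $s=t/h$, the solution of \eqref{eq:robot} depends smoothly on $(h,x,\tau)$ near $h=0$, for $(x,\tau)$ in any bounded set.
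By \eqref{eq:kernels}, so does $\alpha(x,f_h(x,\tau))$.
Its value at $h=0$ consists of the accelerations produced at $x$ by $\tau^1$ and $\tau^2$.
Hence
\begin{equation*}
T_0\big(x,\alpha(x,f_h(x,\tau))\big)=\tau+hR(h,x,\tau)
\end{equation*}
with $R$ smooth.

Multiply $R$ by a smooth, compactly supported function of $(x,\tau)$ that equals one near $\overline{\cQ}\times\overline{\cV}\times\overline{\cU}^2$, and call the product $\tilde R$.
For small $h$, the map $(x,\tau)\mapsto(x,\tau+h\tilde R)$ is a global diffeomorphism.
Its inverse differs from the identity by $O(h)$ in $C^1$.
Define $T_h(x,\alpha)$ as the unique $\tau$ with $\tau+h\tilde R(h,x,\tau)=T_0(x,\alpha)$.
All the claims follow, because $T_0(x,\cdot)$ is bijective.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:robot}}

Write \eqref{eq:X} as four smooth convex inequalities per joint.
By Lemma~\ref{lem:sampled}, $\cM_\theta$ is defined by these inequalities on $x_k$ and by the inequalities $\mathcal{T}(x_k,x_{k+1})\in\cU^2$.
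Conditions T1.1 and T1.2 are immediate.
We verify T1.3 with one $N$ for all $\theta\in(0,1]$.
All constants in $O(h)$ below are independent of $\theta$ and of the motion.

Let $V'_i=\min\{-v_i^-,v_i^+\}$.
Choose $N\ge1$ such that
\begin{equation}\label{eq:horizon}
T:=(N+1)h\ge 4V_i/a_i+2\delta_i/V_i'\qquad\text{for all }i.
\end{equation}
Let $x_k=(q_k,v_k)$ satisfy the non-strict constraints at level $\theta$, and let $\alpha_k=\alpha(x_k,x_{k+1})$.
By Lemma~\ref{lem:sampled}, $T_0(x_k,\alpha_k)$ is within $O(h)$ of $\overline{\cU}^2$.
In particular, $\alpha_k$ is bounded independently of $h$.

\emph{Step 1: a gentle motion that stays close.}
We work on one joint and drop its index.
Let $Q_\theta=[q^c-\theta\delta,q^c+\theta\delta]$ and $u^\pm=\theta v^\pm$.
We construct a curve $\hat q$ on $[0,T]$ that joins the states $x_0$ and $x_{N+1}$, satisfies the non-strict form of \eqref{eq:X}, and has
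\begin{equation}\label{eq:gentle}
|\ddot{\hat q}|\le a,\qquad|\hat q(kh)-q_k|\le3V^2/a+O(h).
\end{equation}

Let $p_0$ interpolate the values $q_k$ linearly.
By \eqref{eq:alpha}, its slopes lie in $[u^--e,u^++e]$, where $0\le e=O(h)$.
The function
\begin{equation*}
p_1=q^c+\frac{\theta V'}{\theta V'+e}\,(p_0-q^c)
\end{equation*}
has values in $Q_\theta$ and slopes in $[u^-,u^+]$.
Moreover, $|p_1-p_0|\le e\delta/V'=O(h)$.

The points
\begin{equation*}
q_s=q_0+\frac{v_0|v_0|}{2a},\qquad q_f=q_{N+1}-\frac{v_{N+1}|v_{N+1}|}{2a}
\end{equation*}
lie in $Q_\theta$.
Put $t_1=2V/a$ and $t_2=T-t_1$.
On $[t_1,t_2]$, define
\begin{equation*}
\begin{aligned}
L^-(t)&=\max\{q_s+u^-(t-t_1),\ q_f-u^+(t_2-t)\},\\
L^+(t)&=\min\{q_s+u^+(t-t_1),\ q_f-u^-(t_2-t)\}.
\end{aligned}
\end{equation*}
By \eqref{eq:horizon}, $u^-(t_2-t_1)\le q_f-q_s\le u^+(t_2-t_1)$.
Hence $L^-\le L^+$, and both functions equal $q_s$ at $t_1$ and $q_f$ at $t_2$.

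Let $p_2=\mathrm{Sat}(p_1,L^-,L^+)$ on $[t_1,t_2]$, and extend it by constants to $\R$.
Its slopes lie in $[u^-,u^+]$.
Its values lie in $Q_\theta$, since $L^-\le\max\{q_s,q_f\}$ and $L^+\ge\min\{q_s,q_f\}$.
On $[0,t_1]$ and on $[t_2,T]$,
\begin{equation*}
|p_2-p_1|\le Vt_1+\frac{V^2}{2a}+O(h)=\frac{5V^2}{2a}+O(h).
\end{equation*}
The same bound holds on $[t_1,t_2]$.
Indeed, the slope bounds on $p_1$ show that $p_1-L^+$ and $L^--p_1$ are at most $\max\{|p_1(t_1)-q_s|,|p_1(t_2)-q_f|\}$.

Let $p_3(t)$ be the mean of $p_2$ over $[t-V/a,t+V/a]$.
It has values in $Q_\theta$ and velocity in $[u^-,u^+]$.
It also satisfies $|\ddot p_3|\le a$ and $|p_3-p_2|\le V^2/(2a)$.
For every real $s$,
\begin{equation*}
|p_3(t+s)-p_3(t)-s\dot p_3(t)|\le as^2/2 .
\end{equation*}
Taking $s=\pm\dot p_3(t)/a$ gives $|p_3-q^c|+\dot p_3^2/(2a)\le\theta\delta$.

On $[0,V/a]$, the curve $p_3$ rests at $q_s$.
Replace this part by braking from $x_0$ at the rate $a$ and then resting at $q_s$.
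Make the time-reversed replacement on $[T-V/a,T]$, and call the result $\hat q$.
Braking at the rate $a$ preserves \eqref{eq:X}, in both its strict and non-strict forms.
On the two replaced parts, $|\hat q-p_1|\le3V^2/(2a)+O(h)$.
This proves \eqref{eq:gentle}.

\emph{Step 2: the constraint qualification.}
Carry out Step~1 for every joint.
Let $\hat x_k$ be the sampled states and let $\hat\alpha_k=\alpha(\hat x_k,\hat x_{k+1})$.
By \eqref{eq:kernels}, the entries of $\hat\alpha_k$ for joint $i$ are at most $5a_i/4$ in magnitude.
Put $g_k=\hat x_k-x_k$ for $1\le k\le N$, and $g_k=0$ otherwise.

Let $0\le k\le N$.
The map $\alpha(\cdot,\cdot)$ is linear, and the end states agree.
The direction $g$ therefore changes $(x_k,\alpha_k)$ at the rate $\Delta_k=(\hat x_k-x_k,\hat\alpha_k-\alpha_k)$, which is bounded independently of $h$.
At step $k$, Lemma~\ref{lem:sampled} gives
\begin{equation}\label{eq:predicted}
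\mathcal{T}+D\mathcal{T}\,g=T_0(x_k,\alpha_k)+DT_0(x_k,\alpha_k)\Delta_k+O(h).
\end{equation}
Apart from the remainder, each half of the right side has the form \eqref{eq:reserve}.
Its arguments satisfy the bounds of Assumption~\ref{as:reserve} up to $O(h)$.
Those bounds define a compact set, and $\cU$ is open.
Hence \eqref{eq:predicted} lies in $\cU^2$ for all $h$ below some $h^*$.
Every active torque constraint of steps $0,\dots,N$ thus has a negative derivative along $g$.

Let $x^c=(q^c,0)$, which satisfies \eqref{eq:X} strictly.
For $1\le k\le N$, replace $\hat x_k$ by $(1-\epsilon)\hat x_k+\epsilon x^c$.
For small $\epsilon>0$, the finitely many derivatives just considered stay negative.
The new points satisfy \eqref{eq:X} strictly.
By convexity, every active state constraint at samples $1,\dots,N$ now has a negative derivative as well.
After a shift by one sample, this is T1.3.

\emph{Step 3: conclusion.}
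The map $\Gamma$ is affine and bijective in the acceleration.
Taking $(\hat q,\hat v)=(q,v)$ in Assumption~\ref{as:reserve} therefore shows that
\begin{equation}\label{eq:gentletorque}
\Gamma(q,v,\hat\alpha)\in\cU\quad\text{if }(q,v)\in\overline{\cQ}\times\overline{\cV},\ |\hat\alpha_i|\le5a_i/4 .
\end{equation}
In particular, $\mathcal{T}(x^c,x^c)=(G(q^c),G(q^c))\in\cU^2$.
The sets $X_\theta$ shrink to $x^c$ as $\theta\to0$.
For fixed $h$, there is thus $\theta_0\in(0,\theta)$ with $\cM_{\theta_0}=X_{\theta_0}^{\Z}$.
Theorem~\ref{thm:general}, applied on the parameter interval $[\theta_0,\theta]$, gives T2.1.

From any state of $X_\theta$, brake each joint to rest at the rate $a_i$, both forward and backward in time.
The resulting curve stays in $X_\theta$.
By \eqref{eq:kernels}, \eqref{eq:gentletorque} and Lemma~\ref{lem:sampled}, its samples belong to $\cM_\theta$, after reducing $h^*$ if necessary.
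This gives T2.2.

Finally, for small $h$, the state of \eqref{eq:robot} moves by at most $\kappa_0h$ during a step that starts in $\overline{\cQ}\times\overline{\cV}$ with admissible torques, where $\kappa_0$ is a constant.
Every point of $X_\theta$ is farther than $(1-\theta)\min_i\min\{\delta_i,V_i'\}$ from the boundary of $\cQ\times\cV$.
Taking $\kappa=\kappa_0/\min_i\min\{\delta_i,V_i'\}$ gives T2.3.
\hfill$\blacksquare$

\end{document}
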